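# Tight Integrality Gaps for Requirement Cut: The Spanning Tree Relaxation and its Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of *requirement cut* consists of an edge-weighted graph on $n$ vertices and $g$ vertex groups, each with a requirement of at most $R$. The task is to delete edges of least total cost so that every group meets at least its required number of components. Nagarajan and Ravi rounded a spanning tree relaxation of this problem within a factor of $O(\log n\cdot\log(gR))$. We show that, as a function of $g$ and $R$, the worst-case integrality gap of this relaxation is
$$\Theta\big(\min\{g,\ \log^2 g+\log R\}\big).$$
In particular, the gap is linear in the number of groups when exponentially large requirements are allowed.

The lower bound holds on series-parallel graphs, and it survives $n^{1/4}$ levels of the Lasserre hierarchy applied to the relaxation. For the related Steiner ratio problem the gap is $\Theta(\log g)$, with a lower bound of the same strength. The matching upper bounds hold on all graphs and are attained by randomized polynomial time algorithms.

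## 1 Introduction

For many cut problems, the integrality gap of the natural linear program is governed by the number of demands. With $g$ demand pairs, the gap is $\Theta(\log g)$ both for multicut [6] and for sparsest cut [2, 15], however large the graph is. Less is known when the demands are groups of vertices. Below, $G=(V,E)$ is an undirected graph with $n$ vertices and non-negative edge costs $c$, and $X_1,\dots,X_g\subseteq V$ are the groups. We write $t=\max_i|X_i|$ and $k=|\bigcup_i X_i|$.

**Steiner multicut:** Here one looks for a cheapest set of edges whose deletion leaves no group inside a single component. Klein et al. [10] obtained an approximation ratio of $O(\log^3 gt)$.

**Steiner ratio cut:** A set $S\subseteq V$ *separates* a group if it contains some, but not all, of its vertices. Let $cov(S)$ be the number of groups that $S$ separates, and $\partial S$ the set of edges leaving $S$. The problem is to minimize $c(\partial S)/cov(S)$. Known guarantees include $O(\log^2 gt)$ [10], $O(t\log k)$ [22] and $O(\log n)$ [17]. Jozefiak & Shepherd [9] derive the last bound from embeddings of diversities.

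**Requirement cut:** This problem was introduced by Nagarajan & Ravi [17]. Group $X_i$ has a requirement $r_i\le |X_i|$, and must meet at least $r_i$ components after the deletion. Let $R=\max_i r_i$. Steiner multicut is the case $R=2$, and the case $g=1$ has a 2-approximation [4]. The guarantee in [17] is $O(\log n\cdot\log(gR))$, relative to a linear program with one constraint for each spanning tree of each group. Gupta et al. [7] improved it to $O(\log k\cdot\log g)$. Schwartz & Sharoni [19] gave a ratio of $O(t\log(gR)\sqrt{\log k}\log\log k)$. Mallek & Simonov [16] obtained single-logarithm ratios on some sparse classes, including series-parallel graphs of constant depth.

For each of the three problems, the best published lower bound that we know on the integrality gap is $\Omega(\log g)$. Nagarajan & Ravi asked for better guarantees, even on planar graphs. They also asked whether semidefinite programming helps for the Steiner ratio problem, as it does for sparsest cut [1].

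In this paper we determine how far their relaxations can be pushed in terms of $g$ and $R$, with or without the Lasserre hierarchy.

| **Problem** | **Earlier guarantees** | **Worst-case gap (this paper)** |
|---|---|---|
| Steiner ratio cut | $O(\log^2 gt)$ [10], $O(\log n)$ [17] | $\Theta(\log g)$ |
| Steiner multicut | $O(\log^3 gt)$ [10], $O(\log k\cdot\log g)$ [7] | $\Theta(\log^2 g)$ |
| Requirement cut | $O(\log n\cdot\log(gR))$ [17], $O(\log k\cdot\log g)$ [7] | $\Theta(\min\{g,\log^2 g+\log R\})$ |

### 1.1 Our Results and Paper Outline

Section 2 constructs three explicit families of instances on unit-cost series-parallel ($K_4$-minor-free) graphs. These graphs are planar, so multicut has a constant gap on them [21]. Each of the following gaps holds for the linear relaxation of [17], and also after $n^{1/4}$ Lasserre levels.

- The first family has $R=2^g$ and gap $\Omega(g)=\Omega(\log R)$. The bound of [7] removed the dependence on $R$ while keeping a dependence on the number of terminals. This example shows that a polylogarithmic bound cannot be free of both.
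- The second family has gap $\Omega(\log n)$ for the Steiner ratio problem. So this hierarchy does not improve on the $O(\log n)$ bound of [17].
- The third family has $R=2$, $g=n^{\Theta(1)}$ and gap $\Omega(\log n\cdot\log g)$. This matches the guarantees of [17] and [7].

Section 3 shows that the examples are extremal. We prove that the Steiner ratio relaxation has gap $O(\log g)$ for groups of any size, which extends the theorem of [2, 15] from pairs to groups. From this we derive a randomized $O(\log^2 g+\log R)$ approximation for requirement cut. Since $R\le k$, this improves on $O(\log k\cdot\log g)$ whenever $g$ is unbounded and $g=k^{o(1)}$.

Our lower bounds concern the relaxations defined in Section 2.1. They are not hardness results, and they do not cover formulations with additional variables.

Several ingredients come from earlier work. Diamond graphs and their random cuts are standard in metric embeddings [8]. Kurpisz et al. [11] defeat the Lasserre hierarchy for min-knapsack with a distribution that is usually empty and has a heavy tail (see also [12, 13]). We extend that idea to constraints that are not symmetric, with interpolation nodes modelled on Špalek's dual polynomial for OR [20]. The upper bound uses the clustering of Calinescu et al. [3] and the telescoping argument of Fakcharoenphol et al. [5].

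## 2 Lower bounds

We first define the relaxations (Section 2.1) and the graphs (Section 2.2). We then build one Lasserre solution that serves all the examples (Section 2.3), and compare it with the integral optima (Section 2.4).

### 2.1 The relaxations

Non-adjacent pairs are treated as edges of cost zero, and metrics may vanish on distinct points. Logarithms are to base 2. For a metric $d$, let $mst(X)$ be the length of a minimum spanning tree on $X$. The relaxation of [17] is the following, and we denote its value by $OPT_{LP}$.

$$
\begin{array}{lll}
 & \min\ \sum_e c_e d_e & \\
(LP) & \sum_{e\in T} d_e\ge r_i-1 & \forall i,\ \forall T:\text{ spanning tree on } X_i\\
 & d_{uw}\le d_{uv}+d_{vw} & \forall u,v,w\in V\\
 & 0\le d_e\le 1 & \forall e
\end{array}
$$

A solution to level $\ell$ of the Lasserre hierarchy [14] is a linear functional $\tilde E$ on polynomials of degree at most $2\ell+2$ in variables $x_e$, taken modulo $x_e^2=x_e$. It must satisfy three conditions:

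1. $\tilde E[1]=1$.
2. $\tilde E[q^2]\ge0$ whenever $\deg q\le \ell+1$.
3. $\tilde E[q^2f]\ge 0$ whenever $\deg q\le\ell$ and $f\ge0$ is a constraint of $(LP)$.

The least value of $\tilde E[c\cdot x]$ is denoted $LAS_\ell$. It is non-decreasing in $\ell$, and lies between $OPT_{LP}$ and the integral optimum $OPT$.

The relaxation of [10, 17] for the Steiner ratio problem, $(LP\text{-}ratio)$, minimizes $c\cdot d$ over $[0,1]$-valued metrics with $\sum_i mst(X_i)\ge1$. This condition is written as one linear constraint for each tuple of spanning trees. To obtain 0-1 variables, one guesses the number $\sigma\in\{1,\dots,g\}$ of separated groups and changes the right-hand side from 1 to $\sigma$. The *level-$\ell$ ratio value* is the minimum over $\sigma$ of the level-$\ell$ value of this program divided by $\sigma$. It lies between the value of $(LP\text{-}ratio)$ and the optimal ratio.

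Our functional $\tilde E$ will be a true expectation over a random partition of $V$, with $x_{uv}=1$ exactly when $u$ and $v$ lie in different parts. Hence only the spanning tree constraints need checking. For the same reason, the lower bounds are unaffected by adding any inequalities that hold for all partitions, such as the negative type inequalities used in [1].

### 2.2 Bouquets of diamonds

The diamond graph $D_0$ is a single edge $(o,z)$. The graph $D_i$ arises from $D_{i-1}$ by replacing every edge with two parallel paths of length two. Fix $h\ge1$, and let $U_i$ be the vertex set of $D_i$, viewed as a subset of $D_h$. Since $|U_i|=(2\cdot4^i+4)/3$, we have $|U_i|-1\ge 4^i/2$ and $|U_h|\le4^h$.

**Claim 1** *(a) Disconnecting two vertices of $U_i$ in $D_h$ requires deleting at least $2^{h-i}$ edges.*

*(b) There is a random set $B\subseteq U_h\setminus\{o\}$ that always cuts exactly $2^h$ edges of $D_h$, and that separates any two distinct vertices of $U_i$ with probability at least $2^{-i}$, for each $0\le i\le h$.*

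**Proof:** The two vertices in (a) are joined by a path in $D_i$. Each edge of this path becomes a copy of $D_{h-i}$, which has $2^{h-i}$ edge-disjoint paths between its ends.

For (b), start with $z\in B$ and $o\notin B$. Each new vertex takes the side of one of the two ends of the edge it replaces, chosen uniformly and independently. An uncut edge then gives rise to no cut edges. A cut edge gives rise to exactly two, and each of its four successors is cut with probability $1/2$. So $2^j$ edges of $D_j$ are cut, and each edge of $D_j$ is cut with probability $2^{-j}$.

The pair $o,z$ is always separated. Any other pair in $U_i$ can be written as $u\in U_j\setminus U_{j-1}$ and $v\in U_j$, with $1\le j\le i$. With probability $2^{-(j-1)}$, the edge of $D_{j-1}$ that produced $u$ is cut. In that event the side of $u$ is uniform and independent of the side of $v$. ■

A *bouquet* consists of $N$ copies of $D_h$ that share the vertex $o$ and are otherwise disjoint, with unit cost on every edge. It is a series-parallel graph. A group $X$ is *layered* if it meets each copy either in $\{o\}$ or in some $U_i$, where $i$ may depend on the copy. The *weight* of $X$ is the sum of $2^i$ over the copies of the second kind.

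The *$M$-fold blow-up* of such an instance replaces each copy by $M$ replicas, each meeting every group as the original copy did. The number of groups and their requirements stay the same.

### 2.3 A Lasserre solution on bouquets

We need two lemmas. The first says that reweighting by the square of a low degree function cannot move a large independent sum far from its mean.

**Lemma 1** *Let $B_1,\dots,B_m$ be independent random variables with finite ranges. Let $Z=\sum_a Z_a$, where $Z_a\in[0,b]$ is a function of $B_a$, and let $\mu=E[Z]$. If $q$ is a sum of functions that each depend on at most $D$ of the variables, then*
$$\left(\tfrac{\mu}{2}-\tfrac32 bD\right)E[q^2]\ \le\ E[q^2Z]\ \le\ (2\mu+2bD)\,E[q^2].$$

**Proof:** Let $q_a$ be the average of $q$ over $B_a$, and let $\Delta_a=q-q_a$. Then $E[q_a^2]=E[q^2]-E[\Delta_a^2]$. The orthogonal (Efron–Stein) decomposition $q=\sum_I q^{=I}$ involves only sets $I$ of size at most $D$ (see [18], Section 8.3). Therefore
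$$\sum_aE[\Delta_a^2]=\sum_I|I|\cdot E[(q^{=I})^2]\le D\cdot E[q^2].$$
Pointwise we have $\frac12q_a^2-\Delta_a^2\le q^2\le 2q_a^2+2\Delta_a^2$. Since $q_a$ and $Z_a$ are independent,
$$\tfrac12E[Z_a]E[q^2]-\tfrac32b\,E[\Delta_a^2]\ \le\ E[q^2Z_a]\ \le\ 2E[Z_a]E[q^2]+2b\,E[\Delta_a^2].$$
Summing over $a$ completes the proof. ■

**Lemma 2** *Let $K\ge1$, and let $f$ be a polynomial of degree at most $K$ that is non-negative on $[1,2K^2]$. Then*
$$f(0)\le 5f(1)+\sum_{j=1}^K\frac{2}{j^2}f(2j^2).$$

**Proof:** Interpolate the polynomial $(f(y)-f(1))/(y-1)$ at the $K$ nodes $2j^2$, and evaluate at $y=0$. This gives
$$f(1)-f(0)=\sum_{j=1}^K\lambda_j\frac{f(2j^2)-f(1)}{2j^2-1},\qquad |\lambda_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\le2.$$
Now use $2j^2-1\ge j^2$ and $\sum_j2/j^2<4$. ■

Consider a bouquet with $N$ copies in which all groups are layered. Suppose that for some $\Lambda\ge1$, each group has a requirement $r\ge2$ and weight at least $\Lambda(r-1)$. Fix $\ell\ge1$, and pass to the $M$-fold blow-up with $M=5000\,\ell^3\,4^h$.

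For $p\in[0,1]$ we define a random partition as follows. Each replica $a$ independently draws a set $B_a$. With probability $p$ the set is drawn as in Claim 1(b), and otherwise it is empty. The parts are the non-empty sets $B_a$, together with the set of all remaining vertices. We write $E_p$ for the expectation. The expected cost is $pMN2^h$, and each variable $x_e$ depends on at most two of the sets $B_a$.

Fix a group $X$ with requirement $r$, a spanning tree $T$ on $X$, and a polynomial $q$ of degree at most $\ell$. Let $x(T)=\sum_{e\in T}x_e$ and $F(p)=E_p[q^2]$. Each monomial of $q^2$ depends on at most $4\ell$ replicas. So $F$ is a polynomial of degree at most $K=4\ell$, and it is non-negative on $[0,1]$. Set $p_0=144\,\ell\,4^h/(M\Lambda)$.

**Claim 2** *For $p_0\le p\le1$, we have $E_p\big[q^2\,(x(T)-(r-1))\big]\ge(r-1)\cdot\frac{pM\Lambda}{16}\cdot F(p)$.*

**Proof:** Root $T$ at $o$. For a vertex $u\in X\setminus\{o\}$ in replica $a$, let $\pi(u)$ be the parent of $u$ if that parent lies in replica $a$, and let $\pi(u)=o$ otherwise. Let $Z_a$ count those $u$ in replica $a$ that $B_a$ separates from $\pi(u)$.

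Every counted vertex lies in a different part from its parent. Indeed, if the parent is outside replica $a$, then $u$ is counted only when $u\in B_a$. Hence $x(T)\ge Z=\sum_aZ_a$.

If $X$ meets replica $a$ in $U_i$, Claim 1(b) gives $E_p[Z_a]\ge p\cdot\frac{4^i}{2}\cdot2^{-i}=p2^i/2$. Summing over the replicas,
$$\mu=E_p[Z]\ge pM\Lambda(r-1)/2\ge72\,\ell\,4^h.$$
Lemma 1 with $b=4^h$ and $D=2\ell$ now yields
$$E_p[q^2Z]\ge\frac\mu4F(p)\ge(r-1)\frac{pM\Lambda}{8}F(p).$$
The claim follows because $pM\Lambda\ge16$. ■

Taking $p=p_0$ would be too expensive, so we choose $p$ at random. Let $\omega_0=5$. For $1\le j\le K$, let $\omega_j=2/j^2$ and $p_j=2j^2p_0$. Then $\sum_j\omega_j<9$ and $p_K=4608/(5000\Lambda)<1$.

For $0\le j\le K$, choose $p=p_j$ with probability $16\omega_j/(p_jM\Lambda)$. These probabilities sum to at most $144/(p_0M\Lambda)\le1$. With the remaining probability choose $p=0$, in which case $x=0$. This distribution does not depend on $X$, $T$ or $q$. By Claim 2, and by Lemma 2 applied to $f(y)=F(p_0y)$,
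$$E\big[q^2\,(x(T)-(r-1))\big]\ \ge\ (r-1)\Big(\sum_{j=0}^K\omega_jF(p_j)-F(0)\Big)\ \ge\ 0.$$
So this expectation is a level-$\ell$ solution. Its cost is $E[p]\cdot MN2^h\le144N2^h/\Lambda$.

Finally, choose $\ell=5000\cdot N\cdot16^h$. Then $M\le n\le MN4^h=\ell^4$, and we obtain the following.

**Theorem 1** *Let $\Lambda\ge1$. Consider a bouquet of $N$ copies of $D_h$ in which each group is layered, has a requirement $r\ge2$, and has weight at least $\Lambda(r-1)$. This instance has a blow-up on $n$ vertices, with $\log n=\Theta(h+\log N)$, for which $LAS_\ell\le144\,N2^h/\Lambda$ at every level $\ell\le n^{1/4}$.*

### 2.4 The gap examples

Each example is described as a bouquet. The actual instance is the blow-up given by Theorem 1.

#### 2.4.1 Few groups with large requirements

Take one copy of $D_h$, with groups $X_i=U_i$ and requirements $r_i=2^i$ for $1\le i\le h$. Theorem 1 applies with $N=\Lambda=1$, so $LAS_\ell\le144\cdot2^h$.

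Let $C$ be a component left by an optimal integral solution in the blow-up. Let $j$ be the least index with $C\cap X_j\neq\emptyset$, which exists because $X_h=V$. Since $r_j\ge2$, the component $C$ does not contain $X_j$. All replicas share $o$, so deleting $\partial C$ disconnects $U_j$ in some replica. By Claim 1(a),
$$c(\partial C)\ \ge\ 2^{h-j}\ \ge\ \frac12\sum_{i:\,C\cap X_i\ne\emptyset}2^{h-i}.$$
Each deleted edge is on the boundary of at most two components, and $X_i$ meets at least $2^i$ components. Summing over $C$ gives $2\cdot OPT\ge\frac12\,h2^h$.

**Theorem 2** *For every $g\ge1$ there is a series-parallel instance with $g$ groups, $R=2^g$ and $n=2^{\Theta(g)}$, for which $OPT\ge\frac{g}{576}\,LAS_\ell$ at every level $\ell\le n^{1/4}$.*

#### 2.4.2 The Steiner ratio problem

A *block* is a bouquet of $2^h$ copies, indexed by the strings $a\in\{0,1\}^h$. It has a group $Y_\tau$ for each $\tau\in\{0,1\}^h$. This group meets copy $a$ in $U_i$, where $i$ is the length of the longest common prefix of $a$ and $\tau$. Its weight is
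$$2^h+\sum_{i=0}^{h-1}2^{h-i-1}\cdot2^i\ \ge\ h2^{h-1}.$$

**Claim 3** *In any blow-up of a block, deleting $m$ edges disconnects at most $m$ of the groups $Y_\tau$.*

**Proof:** If $Y_\tau$ is disconnected, then so is its portion in some replica. Consider a replica of copy $a$ in which some $U_i$ is disconnected, and take the least such $i$. By Claim 1(a), this replica has lost at least $2^{h-i}$ edges. The portion of $Y_\tau$ in it is disconnected only if $\tau$ and $a$ agree in their first $i$ positions. There are $2^{h-i}$ such strings $\tau$. ■

So every cut has ratio at least 1. Now give each group requirement 2, and apply Theorem 1 with $N=2^h$ and $\Lambda=h2^{h-1}$. The resulting solution costs at most $288\cdot2^h/h$. Adding up one tree constraint for each group shows that it is feasible for the ratio program with $\sigma=g=2^h$.

**Theorem 3** *For every $h\ge1$ there is a series-parallel Steiner ratio instance with $g=2^h$ and $n=2^{\Theta(h)}$ whose optimal ratio is at least 1, and whose level-$\ell$ ratio value is at most $288/h$ for all $\ell\le n^{1/4}$.*

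#### 2.4.3 Requirements equal to two

We combine the block with a standard gap example for set cover. Join $2h$ blocks at $o$, and let $Y^j_\tau$ denote the set $Y_\tau$ in block $j$. For each $\tau$ and each $J\subseteq\{1,\dots,2h\}$ with $|J|=h$, create the group $\bigcup_{j\in J}Y^j_\tau$ with requirement 2. There are between $2^h$ and $8^h$ groups. Theorem 1 applies with $N=2h\cdot2^h$ and $\Lambda=h^22^{h-1}$, so $LAS_\ell\le576\cdot2^h/h$.

For each $\tau$, an integral solution must disconnect $Y^j_\tau$ in more than $h$ blocks. Otherwise $h$ of these sets would stay connected, and so would their union, which is a group. Applying Claim 3 to each block gives $OPT>h2^h$.

**Theorem 4** *For every $h\ge1$ there is a series-parallel Steiner multicut instance with $2^h\le g\le8^h$ and $n=2^{\Theta(h)}$, for which $OPT\ge\frac{h^2}{576}\,LAS_\ell$ at every level $\ell\le n^{1/4}$. The gap is thus $\Omega(\log n\cdot\log g)$.*

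**Remark: A guessed budget.** The hierarchy is sometimes strengthened by guessing the objective value and imposing it as a constraint [12]. The gap of $\Omega(\log n\cdot\log g)$ survives this for $n^{\Omega(1)}$ levels.

Let $b$ be the number of unit-cost edges in the instance above. Take $b\ell$ disjoint copies of the instance, and partition them independently. Our solution costs at least $80N2^h/\Lambda\ge1$ in each copy, so the total expected cost $\mu$ is at least $b\ell$. The tree constraints still hold, by conditioning on the other copies. The upper bound in Lemma 1, with $D=\ell$, gives $E[q^2(4\mu-c\cdot x)]\ge0$ whenever $\deg q\le\ell$. So the budget $4\mu$ is feasible, and $n$ and $g$ have grown only polynomially.

To combine the examples, note that $\min\{g,\log^2g+\log R\}\le\min\{g,\log R\}+\log^2g$. We use Theorem 2 with $\min\{g,\lfloor\log R\rfloor\}$ groups. If $g\ge8$, we also consider Theorem 4 with $h=\lfloor\frac13\log g\rfloor$, and keep the instance with the larger gap.

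**Theorem 5** *For all integers $g,R\ge2$ there is a unit-cost series-parallel instance with at most $g$ groups, requirements at most $R$, and $n\le(gR)^{O(1)}$, for which*
$$OPT\ \ge\ \Omega\big(\min\{g,\ \log^2g+\log R\}\big)\cdot LAS_\ell\qquad\text{for all }\ell\le n^{1/4}.$$

## 3 Matching upper bounds

We now show that no graph has an asymptotically larger gap in terms of $g$ and $R$. We treat the Steiner ratio problem first (Section 3.1), then requirement cut (Section 3.2), and finally the running time (Section 3.3). Let $H(m)=\sum_{j=1}^m1/j$, with $H(0)=0$.

We use the following procedure of [3], allowing centers to be sets. To *cluster at radius $\theta$* around a list of non-empty vertex sets, order the list at random and pick $\beta$ uniformly from $[\theta,2\theta]$. Each vertex joins the cluster of the first center within distance $\beta$ of it, if there is one. An edge is *cut* by a family of sets if it lies on the boundary of one of them.

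**Lemma 3 ([3, 5])** *Let $e$ be an edge with $d_e\le\theta/2$, and let $u$ be an end of $e$. Let $m(\delta)$ be the number of centers within distance $\delta$ of $u$. The clusters cut $e$ with probability at most $\frac{d_e}{\theta}\big(H(m(3\theta))-H(m(\theta/2))\big)$.*

**Proof:** Number the centers by their distances $\delta_1\le\delta_2\le\cdots$ from the nearer end of $e$. If $e$ is cut, the first center to reach an end of $e$ reaches only one end. For center $j$ to play this role, we need $\delta_j\le\beta<\delta_j+d_e$, and $j$ must precede centers $1,\dots,j-1$. This has probability at most $d_e/(\theta j)$. It is possible only if $\theta/2<\delta_j\le2\theta$, which forces $m(\theta/2)<j\le m(3\theta)$. ■

### 3.1 The Steiner ratio problem

Let $d$ be any metric on $V$, and let $X_1,\dots,X_g$ be non-empty groups, with repetitions allowed. The *scales* are the numbers $s=2^j$ for $j\in\mathbb Z$.

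At scale $s$, join two vertices of $X_i$ when their distance is at most $100s$. If the resulting graph on $X_i$ is disconnected, we call its components the *pieces* of $X_i$. Let $P_s$ be the total number of pieces over all groups. By Kruskal's algorithm, $mst(X_i)$ is the integral over all thresholds of the number of components minus one. Hence
$$\sum_imst(X_i)\le100\sum_ssP_s.\tag{1}$$

Choose one vertex of each group as its *anchor*. Let $\nu(v,\delta)$ be the number of groups within distance $\delta$ of $v$. Let $\nu'(v,\delta)$ be the number of groups whose anchor is within distance $\delta$ of $v$. Define
$$\gamma_s(v)=H(\nu(v,60s))-H(\nu(v,s)),\qquad\gamma'_s(v)=H(\nu'(v,60s))-H(\nu'(v,s)).$$

Fix an end $u_e$ of every edge $e$. Call $e$ *short* at scale $s$ if $d_e\le s$. Set $w_s(e)=d_e\,(\gamma_s(u_e)+\gamma'_s(u_e))$ for short edges, and $w_s(e)=s$ for the others. The sums $\sum_s\gamma_s(v)$ and $\sum_s\gamma'_s(v)$ each telescope to at most $6H(g)$, so
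$$\sum_sw_s(e)\le(2+12H(g))\,d_e.\tag{2}$$

The number of relevant scales is not bounded in terms of $g$. We therefore cannot afford to cut near a vertex at a scale where the number of nearby groups or anchors does not grow. The next lemma respects this restriction.

**Lemma 4** *For every scale $s$ there is a random family $\mathcal F_s$ of at most $4n$ vertex sets such that*
$$E\Big[\sum_{S\in\mathcal F_s}cov(S)\Big]\ge\frac{P_s}{2}\qquad\text{and}\qquad s\cdot E\Big[\sum_{S\in\mathcal F_s}c(\partial S)\Big]\le O(1)\sum_ec_ew_s(e).$$

**Proof:** The family is the union, with multiplicity, of four subfamilies, each consisting of disjoint sets. An edge is therefore on the boundary of at most eight sets, which takes care of the edges that are not short. For the cost bound, it remains to show that each subfamily cuts a short edge $e$ with probability $O(w_s(e)/s)$.

Call a piece *near* if it is within distance $20s$ of some anchor, and *far* otherwise. We use two facts.

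- (A) A set of diameter at most $100s$ meets at most one piece of each group, and separates the group if it meets one. So the total coverage of a family of such sets is at least the number of pieces that the family meets.
- (B) If every vertex of a set is within distance $20s$ of a far piece, then the set contains no anchor. It therefore separates every group that it meets.

Pick a vertex $v_W$ in each far piece $W$. Call $W$ *flat* if $\nu(v_W,30s)\le2\nu(v_W,10s)$, and *growing* otherwise.

*Near pieces.* The first subfamily is obtained by clustering at radius $20s$ around the anchors. The clusters have diameter at most $80s$, and they meet every near piece. By (A), their total coverage is at least the number of near pieces. By Lemma 3, a short edge $e$ is cut with probability at most $d_e\gamma'_s(u_e)/(20s)$.

*Flat pieces.* Cluster at radius $10s$, with the groups $X_1,\dots,X_g$ themselves as centers. For a flat piece $W$ of $X_i$, let $S_W$ consist of the vertices in the cluster of $X_i$ that are within distance $20s$ of $W$. These sets are disjoint, and they form the second subfamily.

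Every vertex in the cluster of $X_i$ is within $20s$ of a piece of $X_i$, and different pieces of $X_i$ are more than $100s$ apart. So a short edge leaving $S_W$ also leaves the cluster of $X_i$. By Lemma 3, the subfamily cuts a short edge $e$ with probability at most $d_e\gamma_s(u_e)/(10s)$.

With probability $1/\nu(v_W,30s)$, the group $X_i$ comes first among the groups within distance $30s$ of $v_W$. In this event $S_W$ contains every vertex within $10s$ of $v_W$, and (B) gives $cov(S_W)\ge\nu(v_W,10s)$. Since $W$ is flat, $E[cov(S_W)]\ge1/2$.

*Growing pieces.* Let $Q$ be the multiset of the vertices $v_W$ over all growing pieces $W$. Suppose that $u$ is within distance $5s$ of some $v\in Q$, and let $m=\nu(v,10s)\ge1$. Then $\nu(u,s)\le m$ and $\nu(u,60s)>2m$. As $H(2m)-H(m)\ge1/2$, we get
$$\gamma_s(u)\ge1/2\quad\text{whenever } d(u,Q)\le5s.\tag{3}$$

Start with $Q'=Q$, and repeat the following step for as long as possible. Find a vertex $p$ that has at least one point of $Q'$ within distance $2s$, and at most $\nu(p,s)$ points of $Q'$ within distance $6s$. Declare $p$ a *hub*, and remove from $Q'$ all points within distance $6s$ of $p$. A later hub is within $2s$ of a point that was not removed, so any two hubs are more than $4s$ apart.

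The third subfamily consists of the balls around the hubs, with a common radius drawn uniformly from $[s,2s]$. These balls are disjoint and lie within distance $4s$ of $Q$. By (B), the ball around $p$ has coverage at least $\nu(p,s)$. So the total coverage is at least $|Q|-|Q'|$. A short edge $e$ is cut with probability at most $2d_e/s$, and only if $d(u_e,Q)\le5s$. By (3), this probability is $O(w_s(e)/s)$.

For the fourth subfamily, cluster at radius $12s$ around the points of the final multiset $Q'$. Then draw $\beta'$ uniformly from $[0,s]$, and keep in each cluster only the vertices within distance $\beta'$ of $Q'$. The resulting sets cover $Q'$ and have diameter at most $48s$. By (A), their total coverage is at least $|Q'|$.

These sets can cut a short edge $e$ only if $d(u_e,Q')\le2s$. In that case, since the hub process has stopped, more than $\nu(u_e,s)$ points of $Q'$ lie within distance $6s$ of $u_e$. The points of $Q'$ within distance $36s$ of $u_e$ come from distinct groups, so there are at most $\nu(u_e,36s)$ of them. By Lemma 3, the probability that $e$ is cut is at most
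$$\frac{d_e}{s}+\frac{d_e}{12s}\,\gamma_s(u_e),$$
where the first term accounts for $\beta'$. By (3), this is $O(w_s(e)/s)$.

In total, each near or growing piece contributes at least 1 to the expected coverage, and each flat piece contributes at least $1/2$. ■

Give each set in $\mathcal F_s$ weight $s$, and sum over all scales. By (1), the expected weighted coverage is at least $\frac1{200}\sum_imst(X_i)$. By (2), the expected weighted cost is $O(\log 2g)\,c\cdot d$. Some set does at least as well as the quotient of these two quantities.

**Theorem 6** *For any costs $c\ge0$, metric $d$, and groups $X_1,\dots,X_g$ with $\sum_imst(X_i)>0$, there is a set $S$ with $cov(S)\ge1$ and*
$$\frac{c(\partial S)}{cov(S)}\ \le\ O(\log2g)\cdot\frac{c\cdot d}{\sum_imst(X_i)}.$$
*In particular, the integrality gap of $(LP\text{-}ratio)$ is $O(\log 2g)$.*

### 3.2 Rounding for requirement cut

Let $d$ be an optimal solution to $(LP)$. We construct a partition of $V$ in which each $X_i$ meets at least $r_i$ parts, and delete the edges between parts. As in the greedy algorithm of [17], the main step repeatedly removes a cut of small ratio. We first separate distant terminals, and then weight the groups so that the loss due to $R$ is additive.

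Join two vertices of $X_i$ when their distance is at most $1/2$, and let $\kappa_i$ be the number of components. Choose one vertex from every component of every group, and cluster at radius $1/12$ around these vertices. A ball of radius $1/4$ contains at most one center from each group. By Lemma 3, an edge $e$ is cut with probability at most $24H(g)\,d_e$; this is trivial when $d_e>1/24$.

The clusters have diameter at most $1/3$. So there is a partition $\mathcal P_0$ of cost $O(\log2g)\cdot OPT_{LP}$ in which each $X_i$ meets at least $\kappa_i$ parts. Let $\rho_i=r_i-\kappa_i$. Groups with $\rho_i\le0$ are already satisfied.

**Claim 4** *If $X_i$ meets fewer than $r_i$ parts of a partition $\mathcal P$, then $\sum_{C\in\mathcal P}mst(X_i\cap C)\ge\rho_i/2$.*

**Proof:** Take minimum spanning trees of the non-empty sets $X_i\cap C$, and complete them to a spanning tree on $X_i$ by Kruskal's algorithm. At most $r_i-2$ edges are added. At most $\kappa_i-1$ of them are longer than $1/2$, and none is longer than 1. So the added length is at most $(r_i+\kappa_i-3)/2$. By feasibility of $d$, the whole tree has length at least $r_i-1$. ■

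**Lemma 5** *Let $1\le L\le L'$. Any refinement of $\mathcal P_0$ can be refined further, so as to satisfy all groups with $L\le\rho_i\le L'$, at an additional cost of*
$$O\Big(\log\frac{2gL'}{L}\Big)\cdot\Big(1+\frac{\ln g}{L}\Big)\cdot OPT_{LP}.$$

**Proof:** Consider only the groups in the stated range. Let $z_i\le\rho_i$ be $r_i$ minus the number of current parts that meet $X_i$, and call $i$ *active* if $z_i\ge1$. For active $i$, let $\phi_i=\exp(Lz_i/\rho_i)$ and $y_i=\phi_i/\rho_i$. Let $\Phi$ be the sum of $\phi_i$ over the active groups. While some group is active, $1\le\Phi\le ge^L$.

Let $y^*=\max_iy_i$, $\eta=y^*L/(2gL')$ and $m_i=\lfloor y_i/\eta\rfloor$. Since $\Phi\ge y^*L$,
$$\eta\sum_im_i\rho_i\ \ge\ \Phi-\eta gL'\ \ge\ \Phi/2.$$

In each part $C$, form a Steiner ratio instance with $m_i$ copies of $X_i\cap C$ for each active group that meets $C$. Each instance has at most $2g^2L'/L$ groups. By Claim 4, the spanning tree lengths in all these instances add up to at least $\Phi/(4\eta)$. The costs of $d$ inside the parts add up to at most $OPT_{LP}$.

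Apply Theorem 6 to the part $C$ with the smallest quotient of cost to spanning tree length. We obtain a set $S\subset C$ that separates $X_i\cap C$ for all $i$ in a non-empty set $I$ of active groups, with
$$c(S,C\setminus S)\ \le\ \alpha\cdot\frac{4\eta\,OPT_{LP}}{\Phi}\sum_{i\in I}m_i\ \le\ \frac{4\alpha\,OPT_{LP}}{\Phi}\sum_{i\in I}y_i,$$
where $\alpha=O(\log(2gL'/L))$.

Split $C$ into $S$ and $C\setminus S$. For $i\in I$, the contribution of group $i$ to $\Phi$ drops by at least $(1-e^{-L/\rho_i})\phi_i\ge Ly_i/2$, because $L\le\rho_i$. So if $\Phi$ drops by $\Delta\Phi$, the split costs at most
$$\frac{8\alpha}{L}\cdot OPT_{LP}\cdot\frac{\Delta\Phi}{\Phi}.$$
Repeat until no group is active. The last step has $\Delta\Phi/\Phi=1$. Over the earlier steps, these quotients sum to at most $\ln(ge^L)=L+\ln g$. ■

Apply Lemma 5 with $(L,L')=(1,\log2g)$. Then, if $R>\log 2g$, apply it with $(L,L')=(\log2g,R)$. All groups are now satisfied, and the total cost including $\mathcal P_0$ is $O(\log^22g+\log R)\cdot OPT_{LP}$.

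For a single group, $\mathcal P_0$ costs $O(1)\cdot OPT_{LP}$. If $\rho_1\ge1$, Lemma 5 with $L=L'=\rho_1$ adds only $O(1)\cdot OPT_{LP}$. Treating $g$ groups one at a time therefore costs $O(g)\cdot OPT_{LP}$. Together with Theorem 5, this gives our main result.

**Theorem 7** *For $g,R\ge2$, the worst-case integrality gap of $(LP)$ over instances with at most $g$ groups and requirements at most $R$ is $\Theta(\min\{g,\log^2g+\log R\})$. The same holds when the graphs are restricted to be series-parallel, and when $(LP)$ is strengthened by up to $n^{1/4}$ Lasserre levels.*

### 3.3 Running time

Both linear programs can be solved in polynomial time [17]. In Section 3.1, $P_s=0$ once $100s$ is at least the largest distance. Also, $P_s$ is constant over the scales where $100s$ is below the smallest positive distance. Keeping only the largest of those scales loses at most a factor of 2 in (1). So polynomially many scales suffice.

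Each family $\mathcal F_s$ can be sampled in polynomial time. Its total coverage lies in $[0,4ng]$, and has mean at least $P_s/2\ge1$ when $P_s>0$. Draw polynomially many samples at each scale. By Hoeffding's inequality, with probability at least $3/4$ the average coverage is at least $P_s/4$ at every scale. By Markov's inequality, with probability at least $3/4$ the average weighted cost is at most four times its mean. So the best sampled set satisfies Theorem 6 with probability at least $1/2$, and repetition makes the failure probability exponentially small.

The partition $\mathcal P_0$ is also found by repeated sampling. Lemma 5 makes at most $n-1$ splits, and its ratio instances have polynomially many groups. Computing the $y_i$ to within a factor of 2 changes only the constants.

**Theorem 8** *For $g,R\ge2$, there are randomized polynomial time algorithms on general graphs with approximation ratio $O(\log g)$ for Steiner ratio cut, and $O(\min\{g,\log^2g+\log R\})$ for requirement cut.*

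## 4 Conclusions

In terms of $g$ and $R$, rounding of the spanning tree relaxation can be improved to $O(\min\{g,\log^2g+\log R\})$ and no further. Neither planarity nor $n^{1/4}$ Lasserre levels change this answer.

Our Lasserre solutions exploit the fact that a rare event can cut many edges of a spanning tree at once. A formulation with extra variables, naming the terminals that are to be separated, need not share this weakness, and our examples give no lower bound for it. It would be interesting to know whether such a formulation can remove the $\log R$ term and give an $O(\log^2g)$ approximation for arbitrary requirements.
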